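# Variable bandwidth corrected quantile regression for high dimensional measurement error models: minimax rates faster than the deconvolution rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sparse linear quantile regression with heterogeneous, possibly heavy tailed model errors and a nonrandom design observed with multivariate Laplace error. With $s$ nonzero coefficients among $p$, the $\ell_1$ error bound of Kaul and Koul (2015) is at best of order $s^{3/2}(\log p/n)^{1/6}$. We propose a corrected loss whose bandwidth depends on the observed covariates, and obtain smaller bounds under the same assumptions. For $p\ge n$, a well conditioned model and a parameter of bounded Euclidean norm, the $\ell_1$ error is of order $\sqrt s\{(s/n)^{2/7}+(s\log p/n)^{2/5}\}$ if the design is bounded. It is of order $\sqrt s(s\log p/n)^{2/5}$ if the rows of the design have nearly equal lengths. The exponent $2/5$ exceeds the optimal exponent $2/7$ of classical Laplace deconvolution. A matching lower bound shows that both rates are minimax.

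*AMS subject classifications:* 62J05, 62J07, 62C20

*Keywords:* Corrected loss; Laplace measurement error; Minimax rate; Sign consistency

## 1. Introduction

Quantile regression needs neither moments nor homogeneity of the model errors, which makes it attractive for large and noisy data sets. The covariates in such data are often measured with error. In sparse mean regression the resulting bias can be removed by correcting a second moment matrix; see Loh and Wainwright [15] and Datta and Zou [4]. The check loss is not smooth, and correcting it is a deconvolution problem.

Wang, Stefanski and Zhu [18] constructed a corrected smoothed check loss for fixed $p$. Kaul and Koul [12], referred to below as KK, studied its penalized version under multivariate Laplace errors, with $p$ allowed to grow exponentially in $n$. For well conditioned bounded designs, their Theorem 4.1 requires $s^9\log p=o(n)$ and gives an $\ell_1$ bound of larger order than $s^{3/2}(\log p/n)^{1/6}$. It concerns the global minimizer of a nonconvex function. We know of no sharper published bound in their model.

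A natural benchmark is the estimation of a single quantile from contaminated data, studied by Hall and Lahiri [10] and Dattner, Reiß and Trabs [3]. With Laplace errors and a distribution function of smoothness $\nu$, the optimal rate is $n^{-\nu/(2\nu+3)}$. The assumptions of KK correspond to $\nu=2$, which suggests the $\ell_1$ rate $\sqrt s(s\log p/n)^{2/7}$.

We show that this benchmark can be attained, and that in high dimensions it can often be beaten. A multivariate Laplace vector is a Gaussian vector multiplied by one random scale. All $p$ coordinates carry information on that scale, including those with zero coefficients. They reveal which observations are only lightly contaminated, and a small bandwidth can be reserved for those observations. Suppose the squared scale can be determined to accuracy $\eta$. For $\nu=2$ we obtain the $\ell_1$ rate

$$\sqrt s\,\Big\{\Big(\frac{s\log p}{n}\Big)^{2/5}+\Big(\frac{\eta\, s\log p}{n}\Big)^{2/7}\Big\}.\tag{1.1}$$

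If the design entries are bounded by $\kappa$ and the squared row lengths lie between $p(1-\omega)$ and $p(1+\omega)$, then (1.1) is the minimax rate with $\eta=\min(1,\kappa^2/\log p,\omega)$. For bounded designs the factor $\log p$ therefore cancels from the second term. For independent standard normal entries, as in the simulations of KK, the first term dominates once $p\ge n$. The estimator needs only approximate stationary points.

Several ingredients come from earlier work. The Laplace correction identity is used in [11, 18], and convolution smoothing of the check loss is developed in [9]. Calmon et al. [2] modify a function of one variable outside the known range of its argument, in order to reduce the variance of its Laplace correction. Our loss uses the same freedom in $p$ dimensions. Delaigle and Meister [5] study deconvolution with known unequal error scales, and El Karoui [7] recovers the scales of high dimensional elliptical data from their norms. A different benefit of dimension, based on principal components and eigengaps, is studied by Feng, Wang and Zhou [8].

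Section 2 gives the model and the estimator. Section 3 analyzes the corrected loss. Section 4 contains the upper and lower bounds and their consequences. The longer proofs are in the Appendix.

## 2. Model and estimator

We observe $(y_i,w_i)$, $1\le i\le n$, where

$$y_i=x_i^T\beta^0+\varepsilon_i,\qquad w_i=x_i+u_i,\qquad P(\varepsilon_i\le0)=\tau.\tag{2.1}$$

The vectors $x_i\in\mathbb R^p$ are nonrandom and form the rows of $X$. All the $\varepsilon_i$ and $u_i$ are independent, and $u_i$ has characteristic function $(1+t^T\Sigma t/2)^{-1}$. Equivalently,

$$u_i=\sqrt{\xi_i}\,Z_i,\qquad \xi_i\sim\mathrm{Exp}(1)\ \text{ independent of }\ Z_i\sim\mathcal N(0,\Sigma).\tag{2.2}$$

The support of $\beta^0$ is $S$, and $|S|\le s$.

**Notation and convention.** Put $L=\log(p\vee n)$ and $N=n/L$, and assume $n\ge3$ and $N\ge1$. Write

$$\|v\|_X^2=n^{-1}\|Xv\|_2^2,\qquad \|v\|_\Sigma^2=v^T\Sigma v,\qquad \Delta F=\operatorname{tr}(\Sigma\nabla^2F).$$

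The largest eigenvalue of $\Sigma$ is $\gamma_{\max}$. The numbers $\tau\in(0,1)$, $\nu\ge2$, $c_0>1$ and $C_0,C_1\ge2$ are fixed. Generic positive constants $c,C$ depend only on these and on the kernel $K$ below. The numbers $\kappa,m,\sigma\ge1$ may depend on $n$.

We make the following assumptions.

(A1) *Model errors.* The distribution function $F_i$ of $\varepsilon_i$ has a density $f_i\le C_0$, with $f_i\ge1/C_0$ on $[-1/C_0,1/C_0]$. For some polynomial $P_i$ of degree less than $\nu$, $|F_i(z)-P_i(z)|\le C_0|z|^\nu$ for all $z$.

(A2) *Design.* For all $i,j$, $|x_{ij}|\le\kappa$ and $n^{-1}\sum_{l}x_{lj}^2\le C_0$. The compatibility condition $\|v_S\|_1\le\sqrt m\|v\|_X$ holds whenever $\|v_{S^c}\|_1\le c_0\|v_S\|_1$.

(A3) *Measurement errors.* The matrix $\Sigma$ is known and $\max_j\Sigma_{jj}\le C_0$.

(A4) *Parameter.* $\beta^0\in\Theta:=\{\beta:\|\beta\|_1\le C_0\sqrt m,\ \|\beta\|_\Sigma\le\sigma\}$.

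For a well conditioned design, $m$ is of order $s$. Section 4 explains why the assumptions of KK imply (A1)–(A4) with $\nu=2$.

The next definition describes an observable substitute for $\xi_i$.

**Definition 2.1.** Let $T:\mathbb R^p\to[0,\infty)$ be twice continuously differentiable, with $T,\nabla T,\nabla^2T$ of at most polynomial growth. We call $T$ a *gauge of resolution* $\eta\in(0,1]$ if

1. $T(x_i)=0$ for all $i$;
2. $\|\nabla T\|_\Sigma^2\le C_1T$ and $|\Delta T|\le C_1$;
3. $E[e^{|u_{ij}|/C_0}I\{T(w_i)\le t\}]\le C_1(t+\eta)$ for all $i,j$ and $t\ge0$.

The variable $|u_{ij}|$ is exponential with mean at most $C_0/2$, so $Ee^{|u_{ij}|/C_0}\le2$. Hence $T\equiv0$ is always a gauge of resolution $1$.

To construct better gauges, let $\chi$ be the twice continuously differentiable function that vanishes on $(-\infty,0]$ and has $\chi''(z)=6z(1-z)I\{0\le z\le1\}$.

**Proposition 2.1.** *Assume* (A2) *and* (A3). *Let $J$ be a set of $d\ge20$ coordinates with $\Sigma_{JJ}\succeq C_0^{-1}I$. In each case below, if $\eta\le1$, then $T=\eta\chi(Q/\eta)$ is a gauge of resolution $\eta$, with $C_1$ depending only on $C_0$.*

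(a) *With $q=2\lceil\log d\rceil$, take*
$$Q(w)=(\|w_J\|_q^2-e\kappa^2)/q,\qquad \eta=\kappa^2/\log d.$$

(b) *If $\max_i|\,\|x_{iJ}\|_2^2/d-\mu|\le\omega$ for some $\mu\le C_0$, take*
$$Q(w)=\|w_J\|_2^2/d-\mu-\omega,\qquad\eta=\omega+\gamma_{\max}/d.$$

**The loss.** Fix an infinitely differentiable kernel $K$ supported in $[-1,1]$, with $\int K=1$ and $\int z^kK(z)\,dz=0$ for integers $1\le k<\nu$. Let

$$\rho_\tau(z)=z\{\tau-I(z\le0)\},\qquad \bar\rho=\rho_\tau*K,\qquad U(z)=\bar\rho(z)-z\bar\rho'(z).$$

Then $\bar\rho''=K$ and $U'(z)=-zK(z)$, and $U$ vanishes outside $[-1,1]$. Given a gauge and $h>0$, set

$$b=b(w)=\{h^2+\sigma^2T(w)\}^{1/2},\qquad z=(y-w^T\beta)/b,$$

and define

$$\rho_h^\star(y,w,\beta)=b\bar\rho(z)-\frac1{2b}\Big\{K(z)\|\beta+z\nabla b\|_\Sigma^2+U(z)\,b\Delta b\Big\}.\tag{2.3}$$

Write $\mathcal L_h(\beta)=n^{-1}\sum_i\rho_h^\star(y_i,w_i,\beta)$. For $T\equiv0$, this is the correction of [18] applied to the convolution smoothed loss.

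**The estimator.** Put $\delta=m/N$ and

$$r_n=(\sigma^2\delta)^{\nu/(2\nu+1)}+(\sigma^4\eta\delta)^{\nu/(2\nu+3)}.\tag{2.4}$$

For a small constant $a$ and a large constant $A$, let

$$R_k=2^{-k}C_0\sqrt m,\qquad \lambda_k=\frac{aR_k}{m(1+\kappa R_k)},\qquad h_k=(\sqrt m\lambda_k)^{1/\nu}.$$

Let $k^*$ be the largest $k$ with $R_k\ge A\sqrt m\,r_n$, and start from $\beta^{(0)}=0$. For $k=1,\dots,k^*$, set

$$\Theta_k=\{\beta\in\Theta:\|\beta-\beta^{(k-1)}\|_1\le2R_k\},$$

and take any $\beta^{(k)}\in\Theta_k$ satisfying

$$\max_{\beta\in\Theta_k}\Big\{\nabla\mathcal L_{h_k}(\beta^{(k)})^T(\beta^{(k)}-\beta)+\lambda_k\big(\|\beta^{(k)}\|_1-\|\beta\|_1\big)\Big\}\le a\lambda_kR_k.\tag{2.5}$$

In the stages with $R_k>1$, the loss is formed with the zero gauge instead of $T$. The estimator is $\hat\beta=\beta^{(k^*)}$.

Every local minimizer of $\mathcal L_{h_k}+\lambda_k\|\cdot\|_1$ on $\Theta_k$ satisfies (2.5). Shrinking balls with decreasing penalties appear in [1], and guarantees for all stationary points in [16].

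## 3. Relationship between $\rho_h^\star$ and $\rho_\tau$

We first show that the variable bandwidth adds no bias. Let $F$ be twice continuously differentiable, with $F,\nabla F,\nabla^2F$ of polynomial growth. The function $g(t)=EF(x+\sqrt tZ_1)$ satisfies $g'(t)=\frac12E\Delta F(x+\sqrt tZ_1)$. By (2.2),

$$E\big(F-\tfrac12\Delta F\big)(x+u_1)=\int_0^\infty e^{-t}\{g(t)-g'(t)\}\,dt=F(x).$$

Take $F(w)=b\bar\rho(z)$. Since $\nabla z=-(\beta+z\nabla b)/b$,

$$\nabla F=U(z)\nabla b-\bar\rho'(z)\beta,\qquad \nabla^2F=U(z)\nabla^2b+b^{-1}K(z)(\beta+z\nabla b)(\beta+z\nabla b)^T.$$

Thus $\rho_h^\star=F-\frac12\Delta F$. Because $b(x_i)=h$, every gauge gives

$$E\{\rho_h^\star(y_i,w_i,\beta)\mid y_i\}=h\bar\rho\{(y_i-x_i^T\beta)/h\}.\tag{3.1}$$

The gauge does affect the fluctuations of the loss. Define

$$V(h)=\frac{\sigma^2}{h}+\frac{\sigma^4\eta}{h^3},\qquad \bar\kappa=\kappa+\log N,$$

$$H(h,M)=\Big(1+\frac Mh\Big)\min\Big(1+\frac Mh,\frac1h\Big)^{1/2}.$$

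**Theorem 3.1.** *Assume* (A1)–(A4), *and let $T$ be a gauge of resolution $\eta$. Let $0<h\le1$ satisfy $\sigma^2\kappa^2\le Nh^3$. Let $R>0$, and suppose that $R\le4$ or $T\equiv0$. Then, with probability at least $1-e^{-4L}$,*

$$\sup_{\beta\in\Theta,\ \|\beta-\beta^0\|_1\le R}\big|(\beta-\beta^0)^T\{\nabla\mathcal L_h(\beta)-E\nabla\mathcal L_h(\beta)\}\big|\le CR\,H(h,\bar\kappa R)\sqrt{V(h)/N}.$$

Near $\beta^0$ the factor $H$ is bounded. For bounded $\sigma$, the variance factor $V(h)$ is of order $h^{-3}$ with the zero gauge, and of order $h^{-1}$ when $\eta\le h^2$. This reduction produces the faster rates.

## 4. Main results and consequences

The mean of the gradient is controlled by the following lemma.

**Lemma 4.1.** *Assume* (A1)–(A3). *For every gauge, all $h\le c$ and all $v=\beta-\beta^0$,*

$$v^TE\nabla\mathcal L_h(\beta)\ge\frac{c\|v\|_X^2}{1+\kappa\|v\|_1}-Ch^\nu\|v\|_X.$$

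**Proof.** Locally in $\beta$, the gradient of (2.3) is bounded by a multiple of $1+\|w\|_2$, uniformly in $y$. We may therefore differentiate (3.1) and then average over $y_i$. With $\alpha_i=x_i^Tv$, this gives

$$v^TE\nabla\mathcal L_h(\beta)=\frac1n\sum_i\alpha_i\Big\{\int F_i(\alpha_i+hz)K(z)\,dz-\tau\Big\}.$$

By (A1), $\alpha\{F_i(\alpha)-\tau\}\ge C_0^{-2}|\alpha|\min(|\alpha|,1)$. The function $F_i$ is Lipschitz and $K$ reproduces $P_i$. Hence

$$\Big|\int F_i(\alpha+hz)K(z)\,dz-F_i(\alpha)\Big|\le C\min(h,h^\nu+|\alpha|^\nu)\le Ch^\nu+C\sqrt h\min(|\alpha|,1).$$

For small $h$, the $i$th summand is therefore at least $c|\alpha_i|\min(|\alpha_i|,1)-Ch^\nu|\alpha_i|$. Now use $|\alpha_i|\le\kappa\|v\|_1$ and the Cauchy–Schwarz inequality. □

We need one rate condition:

$$\sigma^4\bar\kappa^7m^{9/2}/N\to0.\tag{4.1}$$

**Theorem 4.1.** *Assume* (A1)–(A4) *and* (4.1), *and let $T$ be a gauge of resolution $\eta$. There are constants $a,A,C$ such that, for all large $n$, the following holds with probability at least $1-(p\vee n)^{-3}$. Every sequence satisfying* (2.5) *gives*

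$$\|\hat\beta-\beta^0\|_1\le R_{k^*}\le2A\sqrt m\,r_n,\qquad \|\hat\beta-\beta^0\|_X\le Cr_n.\tag{4.2}$$

**Comparison with KK.** Suppose the hypotheses of their Theorem 4.1 hold, including the bound $\|\beta^0\|_1\le b_0\sqrt s$ used in its proof. Their condition on the model errors is (A1) with $\nu=2$, since a local expansion of a bounded $F_i$ extends to all $z$ with a larger constant. Their compatibility constant $\phi$ gives (A2) with $m\asymp s/\phi^2$, and their weighted prediction norm is equivalent to $\|\cdot\|_X$. Averaging the squared compatibility inequality over sign vectors supported on $S$ gives $|S|\le C_0m$. With $s=|S|$, (A4) therefore holds with $\sigma^2=O(s)$.

Eliminating the bandwidth from their rate conditions (4.4) or (4.5) shows that

$$\lambda_n\gg\kappa\sqrt s\,(\log 2p/n)^{1/6},\qquad \kappa^{12}s^3m^6\log(2p)/n\to0,$$

where $\lambda_n$ is their penalty level. The second relation implies (4.1), because $s^2\kappa^7m^{9/2}\le(\kappa^{12}s^3m^6)^{3/4}$.

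Their $\ell_1$ and prediction bounds are at least of orders $m\lambda_n$ and $\sqrt m\lambda_n$. Even the zero gauge gives $r_n\le C(s^2m/N)^{2/7}=o(\sqrt m\lambda_n)$. So Theorem 4.1 applies whenever theirs does, and both bounds in (4.2) are of strictly smaller order.

Proposition 2.1, applied to all $p$ coordinates, gives more.

**Corollary 4.1.** *Assume* (A1)–(A4) *and* (4.1), *with $\nu=2$, $p\ge n$, $m\asymp s$ and $\sigma=O(1)$. Suppose the eigenvalues of $\Sigma$ lie between two positive constants.*

(a) *If $\kappa=O(1)$, then* (4.2) *holds with $r_n\asymp(s/n)^{2/7}+(s\log p/n)^{2/5}$.*

(b) *If the rows satisfy the condition of Proposition* 2.1(b) *with $\omega=O\{(s\log p/n)^{2/5}\}$, then* (4.2) *holds with $r_n\asymp(s\log p/n)^{2/5}$.*

In (a), the rate does not depend on $p$ as long as $\log p\le(n/s)^{2/7}$. The row condition in (b) holds with $\omega=0$ for every design with entries $\pm1$. It also holds with probability tending to one for independent, centered, uniformly sub-Gaussian entries of unit variance, since Bernstein's inequality gives $\omega=C\sqrt{\log n/p}$.

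**Optimality.** Neither term of the rate can be improved, and neither can the resolutions in Proposition 2.1. Let $\Sigma=I_p$, $m=30s$ and $\sigma=2$. Let $\mathcal P$ be the set of all $(X,\beta^0,F_1,\dots,F_n)$ that satisfy (A1)–(A4), $|S|\le s$ and

$$\max_i\big|\,\|x_i\|_2^2/p-1\big|\le\omega.$$

The value $\omega=\infty$ removes the last restriction. Put

$$\eta_*=\min\Big(1,\frac{\kappa^2}{\log p},\omega\Big),\qquad r_n^*=\Big(\frac{s\log p}{n}\Big)^{\nu/(2\nu+1)}+\Big(\frac{\eta_*s\log p}{n}\Big)^{\nu/(2\nu+3)}.$$

**Theorem 4.2.** *Let $p\ge n$, $s\ge2$, $\kappa\ge2$ and $p^{-1/2}\le\omega\le\infty$. Assume* (4.1), *and let $C_0$ be sufficiently large in terms of $\tau$ and $\nu$. Then, for all large $n$,*

$$\inf_{\tilde\beta}\sup_{\mathcal P}P\big(\|\tilde\beta-\beta^0\|_1\ge c\sqrt s\,r_n^*\big)\ge\tfrac12,$$

*where the infimum is over all estimators.*

The best of our three gauges has resolution at most $2\eta_*$ throughout $\mathcal P$. Theorems 4.1 and 4.2 therefore identify $\sqrt s\,r_n^*$ as the minimax $\ell_1$ rate, with no logarithmic gap. We do not claim that the range of $s$ allowed by (4.1) is optimal.

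**A sparsity property.** Let $\check\beta_j=\hat\beta_jI\{|\hat\beta_j|>R_{k^*}\}$. On the event in Theorem 4.1, $\check\beta_j=0$ for every $j\notin S$. If also $\min_{j\in S}|\beta_j^0|>2R_{k^*}$, then $\operatorname{sign}(\check\beta)=\operatorname{sign}(\beta^0)$. Theorem 4.2 of KK addresses only the zero components.

**Adaptive choice of $\mu$.** The tuning uses $\nu$ and the bounds $m,\sigma,\kappa,\omega$, but $\mu$ in Proposition 2.1(b) need not be known. Round

$$(nd)^{-1}\sum_i\|w_{iJ}\|_2^2-d^{-1}\operatorname{tr}\Sigma_{JJ}$$

to the nearest multiple of $1/n$ in $[0,C_0]$. By Chebyshev's inequality, the result is within $\omega+n^{-2/5}$ of $\mu$ with probability tending to one. Each of the $O(n)$ grid points in that range satisfies the row condition with $2\omega+n^{-2/5}$ in place of $\omega$. A union bound over these points shows that the rate of Corollary 4.1(b) is retained with probability tending to one.

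**Computation.** The conditional gradient method reaches (2.5), by the argument of [13]. Let $\epsilon=a\lambda_kR_k$, and let $\Gamma\ge\epsilon$ bound $|v^T\nabla^2\mathcal L_{h_k}(\beta)v|$ for $\beta\in\Theta$ and $v\in\Theta-\Theta$. If (2.5) fails at the current point, move a fraction $\epsilon/\Gamma$ of the way to the maximizer in (2.5). The penalized loss then falls by at least $\epsilon^2/(2\Gamma)$. The quantities $\Gamma$ and $1/\epsilon$, and the oscillation of the penalized loss on $\Theta$, are polynomial in $n$ and $\max|w_{ij}|$. Polynomially many convex programs therefore suffice.

## Appendix

**Proof of Theorem 4.1.** Put $\Lambda=\bar\kappa\sqrt m$. Condition (4.1) says that $\sigma^4\delta\Lambda^7\to0$. Hence $r_n\le2(\sigma^4\delta)^{2/7}=o(\Lambda^{-2})$. Also $r_n\ge n^{-1/2}$. For large $n$ we thus have $A\Lambda r_n\le1$ and $1\le k^*\le n$. The constant $a$ is fixed in Step 2, independently of $A$. The constant $A\ge2/a$ is then fixed in Step 1.

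Consider one stage, drop the index $k$, and put $M=\bar\kappa R$. Then $A\Lambda r_n\le M\le C_0\Lambda$, and

$$a\ge h^\nu=\frac{aR}{\sqrt m(1+\kappa R)}\ge\frac{a\min(M,1)}{2\Lambda}\ge\frac{aA}{2}r_n\ge r_n.\tag{A.1}$$

It follows that

$$h^3\ge(\sigma^2\delta)^{3/5}\ge\sigma^2\delta\Lambda^{14/5}\ge\sigma^2\kappa^2/N.$$

So Theorem 3.1 applies with radius $4R$ and the gauge used at this stage. We work on the event that its conclusion holds at every stage, which has probability at least $1-e^{-3L}$.

*Step 1: the stochastic term is at most $a\lambda R$.* We have $H(h,4M)\le8H(h,M)$ and $\sqrt m\lambda=h^\nu$. It therefore suffices to make

$$\Omega:=\delta V(h)H(h,M)^2h^{-2\nu}$$

smaller than $ca^2$, for a suitable constant $c$.

If $M\le h$, then $R\le1$, so the gauge $T$ is in use. Since $h^\nu\ge r_n$, (2.4) gives $\delta V(h)\le2r_n^2$. By (A.1), $\Omega\le64/(aA)^2$. This is small enough when $A$ is large.

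If $M>h$, use $V(h)\le2\sigma^4h^{-3}$, which holds for either gauge. Then

$$\Omega\le16\sigma^4\delta M^2\min(M,1)h^{-2\nu-6}.$$

For $M\le1$, (A.1) gives $h<M\le2\Lambda h^\nu/a$, and so $h^{-1}\le2\Lambda/a$. Therefore

$$M^3h^{-2\nu-6}\le(2\Lambda/a)^3h^{-4}\le(2\Lambda/a)^7.$$

For $M>1$, (A.1) gives $h^{-2}\le h^{-\nu}\le2\Lambda/a$. Therefore

$$M^2h^{-2\nu-6}\le C_0^2\Lambda^2(2\Lambda/a)^5.$$

In both cases $\Omega\le Ca^{-7}\sigma^4\delta\Lambda^7\to0$, uniformly over the stages.

*Step 2: induction.* Initially $\|\beta^{(0)}-\beta^0\|_1\le R_0$. Suppose $\|\beta^{(k-1)}-\beta^0\|_1\le R_{k-1}=2R$. Then $\beta^0\in\Theta_k$, and $v=\beta^{(k)}-\beta^0$ satisfies $\|v\|_1\le4R$. Taking $\beta=\beta^0$ in (2.5) and using Step 1 gives

$$v^T(E\nabla\mathcal L_h)(\beta^{(k)})\le\lambda(\|v_S\|_1-\|v_{S^c}\|_1)+2a\lambda R.$$

Let $\epsilon_0=(c_0-1)/(c_0+1)$. For every $v$,

$$\|v_S\|_1-\|v_{S^c}\|_1+\epsilon_0\|v\|_1\le2\sqrt m\|v\|_X.$$

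Indeed, the left side is negative outside the cone in (A2), and is at most $2\|v_S\|_1$ inside it. For small $a$, Lemma 4.1 applies by (A.1), and we obtain

$$\frac{c\|v\|_X^2}{1+\kappa R}+\epsilon_0\lambda\|v\|_1\le Ch^\nu\|v\|_X+2a\lambda R.$$

Since $(1+\kappa R)h^{2\nu}=a\lambda R$, Young's inequality yields

$$\frac{c\|v\|_X^2}{2(1+\kappa R)}+\epsilon_0\lambda\|v\|_1\le C'a\lambda R,\tag{A.2}$$

where $C'$ depends on neither $a$ nor $A$. Choose $a\le\epsilon_0/C'$. Then $\|v\|_1\le R$, which completes the induction.

At the last stage, $R<2A\sqrt m\,r_n$ and $\kappa R\le2$. Hence (A.2) gives $\|v\|_X^2\le CR^2/m\le Cr_n^2$. □

The proof of Theorem 3.1 uses the next lemma. Write $\mathbb G[Y_i]=n^{-1}\sum_i(Y_i-EY_i)$.

**Lemma A.1.** *Assume* (A2) *and* (A3). *Let $\varphi_i:\mathbb R\to\mathbb R$ and $\ell_i>0$ be determined by $(\varepsilon_i,u_i)$, where $\varphi_i(0)=0$ and $\varphi_i$ is $\ell_i$-Lipschitz. Suppose that $\ell_i\le\ell$ and $E(\ell_i^2e^{|u_{ij}|/C_0})\le\mathcal V$ for all $i,j$, with $\ell$ and $\mathcal V$ nonrandom. Then, with probability at least $1-e^{-10L}$,*

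$$D:=\sup_{\|v\|_1\le R}|\mathbb G[\varphi_i(w_i^Tv)]|\le CR\big(\sqrt{\mathcal V/N}+\kappa\ell/N\big).$$

**Proof.** Let $\epsilon_i$ be independent random signs. The contraction inequality [14, Theorem 4.12] states that

$$E\Psi\Big(\tfrac12\sup_t\Big|\sum_i\epsilon_i\phi_i(t_i)\Big|\Big)\le E\Psi\Big(\sup_t\Big|\sum_i\epsilon_it_i\Big|\Big).$$

Here $\Psi$ is convex and increasing, the $\phi_i$ are 1-Lipschitz and vanish at zero, and $t$ ranges over a bounded set. Symmetrize, and apply this conditionally on the data to $\phi_i=\varphi_i(\cdot/\ell_i)$ and $t_i=\ell_iw_i^Tv$. For $\vartheta>0$ we get

$$Ee^{\vartheta nD/(4R)}\le E\exp\Big(\vartheta\max_j\Big|\sum_i\epsilon_i\ell_iw_{ij}\Big|\Big)\le2\sum_j\prod_iE\cosh(\vartheta\ell_iw_{ij}).$$

If $\vartheta\le(2C_0\kappa\ell)^{-1}$, then

$$E\cosh(\vartheta\ell_iw_{ij})\le1+\vartheta^2E\big(\ell_i^2w_{ij}^2e^{\vartheta\ell|w_{ij}|}\big)\le1+C\vartheta^2(1+x_{ij}^2)\mathcal V.$$

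By (A2), $Ee^{\vartheta nD/(4R)}\le2p\exp(Cn\vartheta^2\mathcal V)$. Apply Markov's inequality with $\vartheta=\min\{(N\mathcal V)^{-1/2},(2C_0\kappa\ell)^{-1}\}$. □

**Proof of Theorem 3.1.** Write $M=\bar\kappa R$, $H=H(h,M)$, $V=V(h)\ge1$ and $b_i=b(w_i)$. We have

$$\nabla b=\frac{\sigma^2\nabla T}{2b},\qquad b\Delta b=\tfrac12\sigma^2\Delta T-\|\nabla b\|_\Sigma^2.$$

Property 2 of the gauge and (A3) therefore give

$$\|\nabla b\|_\Sigma\le C\sigma,\qquad\|\Sigma\nabla b\|_\infty\le C\sigma,\qquad|b\Delta b|\le C\sigma^2.\tag{A.3}$$

Property 3 and Fubini's theorem give

$$E\big(b_i^{-3}e^{|u_{ij}|/C_0}\big)\le C\int_0^\infty\frac{\sigma^2(t+\eta)}{(h^2+\sigma^2t)^{5/2}}\,dt\le C\sigma^{-4}V.\tag{A.4}$$

The condition on $h$ gives

$$\kappa\sigma^2/(Nh^2)\le\sqrt{V/N}.\tag{A.5}$$

*Step 1: decomposition.* Put $v=\beta-\beta^0$, $t=w_i^Tv$ and $e_i=y_i-w_i^T\beta^0$, so that $z=(e_i-t)/b_i$. Differentiating (2.3),

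$$v^T\nabla_\beta\rho_h^\star=-t\bar\rho'(z)+\frac{t}{2b_i^2}B(z)-\frac{K(z)}{b_i}v^T\Sigma(\beta+z\nabla b),$$

where

$$B=\|\beta\|_\Sigma^2K'+2\{(\beta^0+v)^T\Sigma\nabla b\}(zK)'+\|\nabla b\|_\Sigma^2(z^2K)'+(b\Delta b)U'.$$

Expand $v^T\Sigma\nabla b=\sum_jv_j(\Sigma\nabla b)_j$ in both places. By (A.3), $v^T\nabla_\beta\rho_h^\star$ is a linear combination of $p+5$ functions of the types

$$\text{(I)}\qquad\varphi_i(t)=t\bar\rho'(z)\quad\text{or}\quad\varphi_i(t)=\sigma^2g(w_i)\,tG(z)/b_i^2,$$

and $p+1$ functions of the type

$$\text{(II)}\qquad\varphi_i(t)=\sigma g(w_i)G(z)/b_i.$$

Here $|g|\le1$, and $G$ belongs to a fixed finite family of smooth functions supported in $[-1,1]$. Neither $g$ nor $G$ depends on $\beta$.

The coefficients depend on $\beta$ but not on the observation. For type (I), their absolute values sum to at most $C$. This uses $\|v\|_1\le4\sigma$ when $R\le4$, and $\nabla b=0$ when $T\equiv0$. For type (II), they sum to at most $CR$, since $|v^T\Sigma\beta|\le CR\sigma$. It remains to bound each centered average uniformly over $\|v\|_1\le R$.

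*Step 2: type* (I). Let $M'=2R(\kappa+C_0\log N)\le CM$, and let $[t]$ be $t$ clipped to $[-M',M']$. The function $\varphi_i([t])$ vanishes at zero and has Lipschitz constant at most

$$\ell_i=C(1+M/h)\big\{1+\sigma^2b_i^{-2}I(|e_i|\le b_i+M')\big\}\le CH\sigma^2/h^2.$$

Since $f_i\le C_0$,

$$P(|e_i|\le b_i+M'\mid u_i)\le C\min(1,b_i+M)\le Cb_i\min(1/h,1+M/h).$$

By (A.4), Lemma A.1 applies with $\mathcal V=CH^2V$. With (A.5), it gives

$$\sup_{\|v\|_1\le R}|\mathbb G[\varphi_i([w_i^Tv])]|\le CRH\sqrt{V/N}.$$

To remove the clipping, note that $|\varphi_i(t)|\le C\sigma^2h^{-2}|t|$. Hence

$$|\varphi_i(t)-\varphi_i([t])|\le C\sigma^2h^{-2}(|t|-M'/2)_+.$$

The function $v\mapsto n^{-1}\sum_i(|w_i^Tv|-M'/2)_+$ is convex, and so is its expectation. Each is maximized at a vertex of the $\ell_1$ ball. With $Y_{ij}=(|u_{ij}|-C_0\log N)_+$, the two maxima are at most

$$R\max_jn^{-1}\sum_iY_{ij}\qquad\text{and}\qquad R\max_jEY_{1j}.$$

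Now $Ee^{Y_{ij}/C_0}\le1+2/N$. Therefore $EY_{ij}\le2C_0/N$ and $P(\sum_iY_{ij}>12C_0L)\le e^{-10L}$. Outside these $p$ events, clipping changes the centered average by at most $CR\sigma^2/(Nh^2)$. By (A.5), this is at most $CR\sqrt{V/N}$.

*Step 3: type* (II). We have $|\varphi_i(0)|\le C\sigma/h$ and $E\varphi_i(0)^2\le C\sigma^2Eb_i^{-1}\le CV$. Bernstein's inequality and (A.5) give $|\mathbb G[\varphi_i(0)]|\le C\sqrt{V/N}$, except with probability $e^{-10L}$.

Apply Lemma A.1 to $\varphi_i(t)-\varphi_i(0)$, with $\ell_i=C\sigma/b_i^2$ and $\mathcal V=CV/h$. The resulting bound is at most $C(R/h)\sqrt{V/N}$. Thus

$$\sup_{\|v\|_1\le R}|\mathbb G[\varphi_i(w_i^Tv)]|\le CH\sqrt{V/N}.$$

Combining the three steps gives the stated bound. We have excluded at most $4p+7$ events, each of probability at most $e^{-10L}$. □

**Proof of Proposition 2.1.** We verify three facts in each case.

(i) $Q(x_i)\le0$.

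(ii) On $\{Q\ge0\}$, $|\Delta Q|\le C$ and $\|\nabla Q\|_\Sigma^2\le C(\eta+Q)$.

(iii) If $Q(w_i)\le t+\eta$, then $\xi_i\le Y$, for a function $Y$ of $Z_i$ with $(EY^2)^{1/2}\le C(t+\eta)$.

These facts suffice. Fact (i) gives property 1. For $z\ge0$ we have $0\le\chi'\le1$, $\chi'^2\le3\chi$ and $\chi(z)\ge z-1$. Hence $(1+z)\chi'(z)^2\le9\chi(z)$, and also $(1+z)\chi''(z)\le3$. With (ii), the chain rule gives property 2. Finally, $T\le t$ implies $Q\le t+\eta$. Since $\sqrt r|Z_{ij}|/C_0-r\le Z_{ij}^2/(4C_0^2)$ for all $r\ge0$,

$$E\big[e^{|u_{ij}|/C_0}I(\xi_i\le Y)\big]\le E\big[Ye^{Z_{ij}^2/(4C_0^2)}\big]\le C(EY^2)^{1/2}.$$

So (iii) gives property 3. In the rest of the proof all vectors are restricted to $J$.

*Case* (a). Since $d^{2/q}\le e$, (i) holds. The function $T$ vanishes near the origin, so it has the required smoothness and growth. For $w\ne0$, put $o_j=w_j/\|w\|_q$ and $g_j=o_j^{q-1}$. Then

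$$\nabla\|w\|_q^2=2\|w\|_q\,g,\qquad\nabla^2\|w\|_q^2=2(q-1)\operatorname{diag}(o_j^{q-2})-2(q-2)gg^T.$$

Hölder's inequality gives $\|g\|_1^2\le e$ and $\sum_jo_j^{q-2}\le e$. Together with (A3), this proves (ii).

If $Q(w_i)\le t+\eta$, then

$$\xi_i\|Z_i\|_\infty^2\le2\|w_i\|_q^2+2\kappa^2\le C(t+\eta)\log d.$$

For (iii) it is thus enough to show that $E\|Z_i\|_\infty^{-4}\le C(\log d)^{-2}$. Adding an independent Gaussian vector to a centered Gaussian vector cannot increase the probability of a symmetric convex set (Anderson's inequality). Since $\Sigma_{JJ}\succeq C_0^{-1}I$, it suffices to treat a standard normal vector $G$. For this vector,

$$E\|G\|_\infty^{-4}\le(\log d)^{-2}+E\Big[\big(\max_{j\le5}|G_j|\big)^{-4}\Big]P(G_1^2\le\log d)^{d-5}.$$

The expectation on the right is finite, and the last factor is at most $\exp(-cd^{1/3})$.

*Case* (b). Fact (i) is immediate. Also $0\le\Delta Q\le2C_0$ and

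$$\|\nabla Q\|_\Sigma^2\le4(\gamma_{\max}/d)(Q+\mu+\omega),$$

which gives (ii). If $Q(w_i)\le t+\eta$, then $\xi_i\|Z_i\|_2^2+2\sqrt{\xi_i}\,x_i^TZ_i\le d(t+3\eta)$. By Young's inequality,

$$\xi_i\le Y:=\frac{2d(t+3\eta)}{\|Z_i\|_2^2}+\frac{4(x_i^TZ_i)^2}{\|Z_i\|_2^4}.$$

For $d\ge20$, the inverse moments of a chi-square variable give $E\|Z_i\|_2^{-16}\le Cd^{-8}$. Moreover $E(x_i^TZ_i)^8\le C(\gamma_{\max}d)^4$. The Cauchy–Schwarz inequality now gives (iii). □

**Proof of Theorem 4.2.** We put a prior on the design and the coefficients. The design contains a Gaussian component of random variance, which partly hides $\xi_i$. Set

$$\eta=\frac{\eta_*}{100},\qquad\delta_0=\frac{s\log p}n,\qquad h=c_*\max\big\{\delta_0^{1/(2\nu+1)},(\eta\delta_0)^{1/(2\nu+3)}\big\},$$

where $c_*\le1$ is a small constant. Then $h^\nu\asymp r_n^*$. Condition (4.1) implies $\kappa\sqrt s\,h^\nu\to0$ and $s^2\log p/n\to0$.

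*Step 1: the design.* Draw the rows independently as $x=(x_*,x')$. The first coordinate $x_*$ has density $g(x)\propto(1-x^2)_+^6$, and

$$x'=B+\sqrt\zeta\,\tilde Z\in\mathbb R^{p-1}.$$

Here $B$ consists of independent random signs, $\tilde Z$ is standard normal, and $\zeta$ has density $\pi(r)=2r/\eta^2$ on $[0,\eta]$. The four variables $x_*,B,\tilde Z,\zeta$ are independent.

With probability tending to one, every row satisfies

$$\|\tilde Z\|_\infty\le\sqrt{6\log p},\qquad|B^T\tilde Z|\le\sqrt{6p\log p},\qquad\|\tilde Z\|_2^2\le2p.$$

For large $n$, these imply $\|x\|_\infty\le1+\kappa/4\le\kappa$ and

$$\big|\,\|x\|_2^2/p-1\big|\le3\eta+7\log p/p\le\omega.$$

The coordinates of $x$ are centered, uncorrelated and uniformly sub-Gaussian, with variances in $[1/15,2]$. By Bernstein's inequality, with probability tending to one, all entries of $X^TX/n$ are within $C\sqrt{\log p/n}$ of their means. Then, for $|S|\le s$ and $v$ in the cone of (A2),

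$$\|v\|_X^2\ge\|v\|_2^2/15-C\sqrt{\log p/n}\,\|v_S\|_1^2\ge\|v_S\|_1^2/(30s).$$

So $X$ meets all the design requirements of $\mathcal P$ on an event $\mathcal E$ with $P(\mathcal E)\to1$.

*Step 2: the coefficients.* We use the sparse Varshamov–Gilbert lemma [17, Lemma 4.10]. For $1\le k\le d/4$, it provides at least $\exp\{ck\log(d/k)\}$ vectors in $\{0,1\}^d$ that have $k$ ones and pairwise Hamming distances at least $k/2$.

Take $k=s-1$ and $d=p-1$, and multiply these vectors by $h^\nu/\sqrt{s-1}$. The resulting set $\mathcal T$ satisfies

$$\log|\mathcal T|\ge cs\log p,\qquad\|\theta\|_2=h^\nu,\qquad\|\theta-\theta'\|_1\ge c\sqrt s\,h^\nu\quad(\theta\ne\theta').\tag{A.6}$$

Let $\beta^0=(1,\theta)$, with $\theta$ uniform on $\mathcal T$ and independent of $X$. Then (A4) holds for large $n$.

*Step 3: the responses.* Put $D=4/\min(\tau,1-\tau)$. Let $F$ and $f$ be the distribution function and density of the uniform law on $[-\tau D,(1-\tau)D]$. Thus $F(z)=\tau+z/D$ on $[-4,4]$.

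Fix a smooth $\Phi$ supported in $[-1,1]$, with $\Phi=1$ on $[-1/2,1/2]$ and $\int\Phi=0$. Let $\alpha_0=\max(4,2\|\Phi'\|_\infty)^{-2}$. For $|\alpha|\le\alpha_0$, define

$$h_\alpha=\max(h,|\alpha|^{1/\nu}),\qquad F^\alpha(z)=F(z)-(\alpha/D)\Phi(z/h_\alpha).$$

For other $\alpha$, set $F^\alpha=F$. When $|\alpha|\le\alpha_0$ we have $|\alpha|/h_\alpha\le\sqrt{\alpha_0}$. Hence $F^\alpha$ has a density $f^\alpha$ between $f/2$ and $3f/2$, and $F^\alpha(\alpha)=\tau$.

Given $X$ and $\theta$, draw the responses independently, with $y-x_*\sim F^\alpha$ and $\alpha=\theta^Tx'$. The model error then has distribution function $F^\alpha(\alpha+\cdot)$. On $\mathcal E$, every row has $|\alpha|\le\kappa\sqrt s\,h^\nu\le\alpha_0$, and

$$F^\alpha(\alpha+z)-\tau-\frac zD=\Big\{F(\alpha+z)-\tau-\frac{\alpha+z}D\Big\}+\frac\alpha D\Big\{1-\Phi\Big(\frac{\alpha+z}{h_\alpha}\Big)\Big\}.$$

The first term vanishes for $|z|\le3$ and is at most $C|z|$ in absolute value elsewhere. The second vanishes for $|z|\le h_\alpha/4$ and is at most $Ch_\alpha^\nu$ in absolute value elsewhere. Both are therefore bounded by $C|z|^\nu$, and (A1) holds. On $\mathcal E$, the conditional law of the data given $(X,\theta)$ thus comes from a member of $\mathcal P$.

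*Step 4: the information in one observation.* Write $u=\sqrt\xi(Z_*,Z')$ and $w=(w_*,w')$. Define

$$G=\frac{\sqrt\zeta\,\tilde Z+\sqrt\xi\,Z'}{\sqrt{\zeta+\xi}},\qquad G'=\frac{\sqrt\xi\,\tilde Z-\sqrt\zeta\,Z'}{\sqrt{\zeta+\xi}}.$$

These are independent standard normal vectors, independent of $(B,\zeta,\xi,x_*,Z_*)$. Moreover $w'=B+\sqrt{\zeta+\xi}\,G$. We give the statistician $y$ and $\mathcal F=(B,G,\zeta+\xi,w_*)$, which determines $w$. The law of $\mathcal F$ does not depend on $\theta$.

Let $P_\theta$ be the law of $(y,\mathcal F)$, let $P_0$ correspond to $\theta=0$, and put $d_\alpha=f^\alpha-f$. The conditional densities of $y$ given $\mathcal F$ under the two laws differ by $E\{d_\alpha(y-x_*)\mid\mathcal F\}$. This difference is supported in $[-2,2]$, where the conditional density under $P_0$ equals $1/D$. Bounding the Kullback–Leibler divergence by the chi-square divergence and using Plancherel's identity gives

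$$\mathrm{KL}(P_\theta,P_0)\le C\int E\big|E\{e^{\mathrm itx_*}\hat d_\alpha(t)\mid\mathcal F\}\big|^2\,dt,\tag{A.7}$$

where $\hat d_\alpha$ is the Fourier transform of $d_\alpha$.

Put $\Xi=1+h^{-\nu}(|\theta^TB|+|\theta^TG|+|\theta^TG'|)$. Then $E\Xi^4\le C$, $|\alpha|\le h^\nu\Xi$ and $h_\alpha\le h\sqrt\Xi$. Since $\int\Phi'=\int z\Phi'(z)\,dz=0$, the Fourier transform of $\Phi'$ is bounded by $C\min(1,t^2)$. Consequently,

$$|\hat d_\alpha(t)|\le Ch^\nu\,\Xi^2\min(1,h^2t^2).$$

Let $\psi_t=|E(e^{\mathrm itx_*}\mid w_*,\xi)|$. Condition first on $(B,G,G',\zeta,\xi,w_*)$, which determines $\alpha$. This gives

$$\big|E\{e^{\mathrm itx_*}\hat d_\alpha(t)\mid\mathcal F\}\big|\le Ch^\nu\min(1,h^2t^2)\,E(\Xi^2\mid B,G)\,E(\psi_t\mid w_*,\zeta+\xi).$$

The two conditional expectations on the right are independent. By (A.7) and Lemma A.2 below,

$$\mathrm{KL}(P_\theta,P_0)\le Ch^{2\nu}\int\min(1,h^4t^4)\min(t^{-2},t^{-4}/\eta)\,dt\le Ch^{2\nu}\min(h,h^3/\eta).$$

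*Step 5: conclusion.* By the choice of $h$,

$$n\,\mathrm{KL}(P_\theta,P_0)\le Cc_*^{2\nu+1}s\log p.$$

By Fano's inequality, every rule for identifying $\theta$ has average error probability at least

$$1-\frac{n\max_\theta\mathrm{KL}(P_\theta,P_0)+\log2}{\log|\mathcal T|}.$$

For small $c_*$ and large $n$, this is at least $3/4$. By (A.6), every estimator therefore has $\ell_1$ error at least $c\sqrt s\,h^\nu$ with probability at least $3/4$ under the prior. Discarding $\mathcal E^c$ lowers this probability by $o(1)$, which proves the theorem. □

**Lemma A.2.** *With the variables of the preceding proof, for all $t\ne0$,*

$$E\big[\{E(\psi_t\mid w_*,\zeta+\xi)\}^2\big]\le C\min(t^{-2},t^{-4}/\eta).$$

**Proof.** The claim is trivial for $|t|\le1$, so let $|t|>1$. Let $\phi_r$ be the $\mathcal N(0,r)$ density, $g_r=g*\phi_r$ and $\varrho(r)^2=E(\psi_t^2\mid\xi=r)$. Three integrations by parts give

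$$\psi_t(w,r)\,g_r(w)\le|t|^{-3}\int\big|\partial_x^3\{g(x)\phi_r(w-x)\}\big|\,dx.$$

For $k\le3$ we have $\int(g^{(k)})^2/g<\infty$ and $\int(\phi_r^{(k)})^2/\phi_r=k!\,r^{-k}$. The Cauchy–Schwarz inequality therefore gives $\varrho(r)^2\le Ct^{-6}(r\wedge1)^{-3}$. Since also $\varrho\le1$,

$$\varrho(r)\le C\{1+t^2(r\wedge1)\}^{-3/2}.\tag{A.8}$$

Split $\psi_t$ according to whether $\zeta<\xi$ or $\xi\le\zeta$. By Jensen's inequality and (A.8), the conditional expectation of $\psi_tI(\zeta<\xi)$ has second moment at most

$$\int_0^\infty e^{-r}\min(1,r/\eta)\varrho(r)^2\,dr\le C\min(t^{-2},t^{-4}/\eta).$$

For the other part, we first note that $g*\phi_r\ge cg$ for $0<r\le2$. Indeed, for $0\le x\le1$ we have $g\ge cg(x)$ throughout $[x-1/2,x]$, and negative $x$ is symmetric. It follows that $g_{r'}\ge cg_r$ whenever $r\le r'\le2$.

On $\{\xi\le\zeta\}$, the sum $\zeta+\xi$ takes a value $q\le2\eta$, and $\xi\le q/2$. For such $q$ and every $r\le q/2$, the joint density of $(\zeta+\xi,w_*)$ satisfies

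$$k(q,w)\ge\int_{q/2}^qe^{-r'}\pi(q-r')g_{r'}(w)\,dr'\ge c\,g_r(w)\,q^2/\eta^2.$$

Since $\pi(q-r)\le2q/\eta^2$,

$$\begin{aligned}
\sqrt{k(q,w)}\;E\{\psi_tI(\xi\le\zeta)\mid\zeta+\xi=q,\ w_*=w\}
&=\int_0^{q/2}\frac{e^{-r}\pi(q-r)g_r(w)\psi_t(w,r)}{\sqrt{k(q,w)}}\,dr\\
&\le\frac C\eta\int_0^\eta\sqrt{g_r(w)}\,\psi_t(w,r)\,dr.
\end{aligned}$$

By Minkowski's inequality and (A.8), the $L^2(dw)$ norm of the last expression is at most

$$\frac C\eta\int_0^\eta\varrho(r)\,dr\le\frac C\eta\min(\eta,t^{-2}).$$

Squaring and integrating over $0<q\le2\eta$ gives $C\min(\eta,t^{-2})^2/\eta\le C\min(t^{-2},t^{-4}/\eta)$. □
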